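# A Short Convergence Proof for Branch-and-Bound in Decision Tree Risk Reduction

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the main convergence result of Sherali, Dalkiran, and Glickman for allocating risk-reduction resources and choosing alternatives in a decision tree. The result concerns their Algorithm A, run with zero tolerance on a feasible instance of their nonconvex mixed 0-1 model, with its linking inequalities included. Either the algorithm stops with an optimal incumbent, or every accumulation point of the relaxation solutions along an infinite branch is optimal. We observe that each linear relaxation implies two interval inequalities, and we obtain the result by passing to the limit in these. Neither the accuracy of the polyhedral approximation nor a limiting linear program is needed. The same inequalities give a gap bound that decays geometrically with depth at nodes having binary decisions, and a short variation covers their Algorithm B.

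*Subject classifications:* Programming: nonlinear; branch-and-bound. Decision analysis: risk.

*Area of Review:* Optimization.

## 1 Introduction

This paper concerns the convergence of a global optimization method for managing a hazardous incident. The incident unfolds along a tree. At an *event-point* a safety measure fails or succeeds, at a *decision-point* one alternative is chosen, and at a *leaf* a loss is incurred. Limited resources can be spent on lowering the failure probabilities and the losses, and the aim is to minimize the decision cost plus the expected loss.

Sherali, Desai, and Glickman (2008) study this problem for trees without decision-points. Sherali, Dalkiran, and Glickman (2008, 2011), henceforth **SDG**, introduce the general model and solve it by branch-and-bound, in the tradition of Sherali and Tuncbilek (1992) and Sherali and Wang (2001). We use the numbering of their 2008 report, where the main convergence result is Proposition 12.

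The proof in SDG extracts a limit of boxes and relaxation solutions and shows that the limiting box is a point. It then invokes the exactness of the relaxation over such a box (their Proposition 9). This rests on the endpoint behavior of the chords and tangents that approximate the logarithms (their Proposition 8), and on an induction for the products of binary variables (their Proposition 2). It also tacitly requires that a limit of relaxation solutions solve the limiting relaxation, whose chord formulas have become $0/0$. Degenerate bounds need care in arguments of this family; see Barros-González et al. (2026). The general theory of Horst and Tuy (1996) reduces convergence to consistency of the bounding operation, which must still be checked for the relaxation at hand.

Our observation is that the relaxation contains a much cruder one, given by interval arithmetic, and that this alone forces convergence. It consists of the two inequalities (5) below. Both are continuous in the endpoints of the box, so the limit is immediate. The exactness results and the limiting relaxation disappear, and monotonicity along paths replaces the induction. We use no result of SDG, and we also prove the facts about lower bounds and finite termination that their proof takes for granted.

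The general ideas are classical. Combining least-bound selection with shrinking boxes is the standard outline, which SDG also follow. Interval bounds and their use with bisection go back to Moore (1966) and Skelboe (1974), and Csendes and Ratz (1997) study the associated subdivision rules. Falk and Soland (1969) split at the relaxation solution, as Algorithm B does, and Ryoo and Sahinidis (1996) develop range reduction. For general estimates of the kind in our Corollary 1, see Kannan and Barton (2018) on convergence orders and Dym (2020) on contraction under longest-edge bisection.

Section 2 states the model and its relaxation. Section 3 describes the algorithms and proves convergence, and Section 4 concludes.

## 2 Model Formulation and Linear Relaxation

### 2.1 The decision tree optimization problem

We speak of *vertices* of the decision tree and *nodes* of the branch-and-bound tree. Consider the following notation:

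- $I_e$, $K$, $\tau$: the finite sets of event-points, decision-points, and leaves.
- $p_i$, $l_j$: the failure probability at $i\in I_e$ and the loss at $j\in\tau$.
- $q_{im}$, $r_{jn}$: the amounts of resource $m$ given to $i\in I_e$ and of resource $n$ given to $j\in\tau$.
- $\phi_d$, $d=1,\dots,D$: binary variables for the decision arcs. The arcs leaving $k\in K$ form the set $J_k$.
- $B_h$: the decision arcs on the path from the root to vertex $h$. The last of these is $d(h)$, and $\phi_{d(h)}\equiv1$ if $B_h=\varnothing$.
- $S_{1j}$, $S_{2j}$: the event-points that fail and that succeed, respectively, on the path to leaf $j$.

Write $u\equiv(p,l,q,r,\phi)$ and $\lambda(p_i)\equiv\ln[p_i/(1-p_i)]$, and let

$$g_i(q)\equiv a_{i0}-\sum_m a_{im}q_{im},\qquad \Pi_h(\phi)\equiv\prod_{d\in B_h}\phi_d,\qquad R_j(p,l)\equiv l_j\prod_{i\in S_{1j}}p_i\prod_{i\in S_{2j}}(1-p_i).$$

The problem is

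$$\textbf{DTO:}\quad\text{Minimize}\quad F(u)\equiv\sum_d c_d\phi_d+\sum_{j\in\tau}R_j(p,l)\,\Pi_j(\phi)\tag{1a}$$

subject to

$$\lambda(p_i)=g_i(q),\quad\forall i\in I_e,\tag{1b}$$

$$\sum_{d\in J_k}\phi_d=\Pi_k(\phi),\quad\forall k\in K,\qquad\phi\text{ binary},\tag{1c}$$

$$u\in X.\tag{1d}$$

The polytope $X$ collects the linear constraints, each imposed for all relevant indices:

$$\sum_i q_{im}\le s_m,\quad\sum_j r_{jn}\le s'_n,\quad\sum_{i,m}c_{im}q_{im}+\sum_{j,n}c'_{jn}r_{jn}\le\beta,\quad(q,r)\in\mathscr P,\tag{2a}$$

$$l_j=b_{j0}-\sum_n b_{jn}r_{jn},\qquad(p,l,\phi)\in\Omega^0,\tag{2b}$$

$$q_{im}\le s_m\phi_{d(i)},\qquad r_{jn}\le s'_n\phi_{d(j)}.\tag{2c}$$

Here $\mathscr P$ is a polyhedron in the nonnegative orthant. In the box $\Omega^0$, the variables $p_i$ and $l_j$ have positive lower bounds and the upper bounds $\lambda^{-1}(a_{i0})$ and $b_{j0}$, and $\phi_d\in[0,1]$. SDG make the *linking inequalities* (2c) part of Problem DTO in their Section 2.4, and we do the same.

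As in SDG, the problem is taken to be feasible. Its feasible set is compact, so it has an optimal solution. We denote the optimal value by $\nu$.

### 2.2 The relaxation at a node

A node carries a box $\Omega\subseteq\Omega^0$ in which each $\phi$-side is $[0,1]$, $\{0\}$, or $\{1\}$. Underlines and overlines denote lower and upper bounds at the node. Over $\Omega$, the function $R_j$ ranges between

$$R_j^-(\Omega)\equiv\underline l_j\prod_{S_{1j}}\underline p_i\prod_{S_{2j}}(1-\overline p_i)\quad\text{and}\quad R_j^+(\Omega)\equiv\overline l_j\prod_{S_{1j}}\overline p_i\prod_{S_{2j}}(1-\underline p_i).$$

The node also carries intervals $[\underline\theta_j,\overline\theta_j]\subseteq[R_j^-(\Omega),R_j^+(\Omega)]$. It *contains* a feasible solution $u$ if $(p,l,\phi)\in\Omega$ and $R_j(p,l)\in[\underline\theta_j,\overline\theta_j]$ for all $j$.

Let $w_h$ be a variable attached to the set $B_h$. SDG offer two linearizations of the identity $w_h=\Pi_h(\phi)$:

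- **LM1:** $0\le w_h\le1$, $\ w_h\le\phi_d$ for all $d\in B_h$, and $w_h\ge\sum_{d\in B_h}\phi_d-|B_h|+1$.
- **LM2:** $w_h=\phi_{d(h)}$.

Their relaxation is

$$\textbf{LP}(\Omega)\textbf{:}\quad\text{Minimize}\quad\sum_d c_d\phi_d+\sum_{j\in\tau}\psi_j\tag{3a}$$

subject to

$$u\in X,\qquad(p,l,\phi)\in\Omega,\qquad\underline\theta_j\le\theta_j\le\overline\theta_j,\tag{3b}$$

$$\sum_{d\in J_k}\phi_d=w_k,\qquad\text{LM1 or LM2},\tag{3c}$$

$$y_{1i}-y_{2i}=g_i(q),\quad\ln\underline p_i\le y_{1i}\le\ln\overline p_i,\quad\ln(1-\overline p_i)\le y_{2i}\le\ln(1-\underline p_i),\tag{3d}$$

$$\psi_j\ge\underline\theta_jw_j,\tag{3e}$$

$$\psi_j\ge\theta_j-\overline\theta_j(1-w_j),\qquad z_j=\xi_j+\sum_{S_{1j}}y_{1i}+\sum_{S_{2j}}y_{2i},\tag{3f}$$

$$(\gamma,f)\in Q_\gamma\quad\text{for }(\gamma,f)=(p_i,y_{1i}),\ (1-p_i,y_{2i}),\ (l_j,\xi_j),\ (\theta_j,z_j).\tag{3g}$$

The polygon $Q_\gamma$ lies over the range of $\gamma$ at the node. It is bounded below by the chord of $\ln\gamma$, and above by finitely many tangents, including those at both endpoints. If the range is a single value, $Q_\gamma$ is the corresponding point on the graph of the logarithm.

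**Proposition 1.** (a) Every feasible solution of LP($\Omega$) with $\phi$ binary satisfies (1c) and $w_h=\Pi_h(\phi)$ for all $h$.

(b) Every feasible solution $u$ of DTO contained in the node extends to a feasible solution of LP($\Omega$) of value $F(u)$.

**Proof.** Let $\phi$ be binary. Then LM1 says exactly that $w_h=\Pi_h(\phi)$. Each of (1c) and (3c) gives $\phi_d\le\phi_{d(k)}$ for $d\in J_k$, so under either one, $\phi$ is nonincreasing along every path. Hence

$$\Pi_h(\phi)=\phi_{d(h)},\tag{4}$$

and LM2 also says that $w_h=\Pi_h(\phi)$. This proves (a).

For (b), put $w_h=\Pi_h(\phi)$, $\theta_j=R_j(p,l)$, $\psi_j=\theta_jw_j$, and $f=\ln\gamma$ for each pair in (3g). Then (3c) holds as just shown, (3g) holds by concavity, and the other constraints hold by substitution. $\square$

## 3 Branch-and-Bound Algorithms and Their Convergence

The *incumbent* is the best feasible solution found so far. Its value is $v^*\ge\nu$, with $v^*=\infty$ until one is found. To *evaluate* a node, the algorithm solves its relaxation, runs a heuristic that may improve the incumbent, tightens the bounds, and solves the relaxation again. We need nothing about the heuristic except that only feasible solutions are accepted. The tightening operations, which may be applied in any order or omitted, are these:

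- **T1 (range reduction).** Bound $\phi_d$, $p_i$, $l_j$, or $\theta_j$ by its minimum and maximum over the points of the relaxation having value at most $v^*$. Bounds on $\phi_d$ are rounded inward.
- **T2.** If $\overline p_i<\lambda^{-1}(a_{i0})$, fix $\phi_d=1$ for all $d\in B_i$. If $\overline l_j<b_{j0}$, do the same for $B_j$.
- **T3.** Fix any $\phi_d$ whose value follows from (1c) and the earlier fixings.

Whenever $\Omega$ changes, each $\theta$-interval is intersected with $[R_j^-(\Omega),R_j^+(\Omega)]$; Algorithm A may instead reset it to that interval. The box, relaxation solution, and lower bound $LB$ of a node are those at the end of its evaluation, with $LB=\infty$ if the relaxation is infeasible.

**Branching Rule A:** If the relaxation solution has a fractional $\phi_d$, fix one such variable to 0 in one child and to 1 in the other. Otherwise, bisect a longest interval among those of the $p_i$ and $l_j$. (SDG prescribe particular choices among the candidates; we allow any.) $\square$

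### 3.1 Algorithm A

**Step 0: Initialization.** Evaluate the root node, whose box is initially $\Omega^0$. Make it active and go to Step 3.

**Step 1: Partitioning.** Replace the selected node by its two children under Rule A.

**Step 2: Bounding.** Evaluate both children.

**Step 3: Fathoming.** Delete all active nodes having $LB\ge v^*$.

**Step 4: Termination and selection.** Stop if no node is active. Otherwise, select an active node of least $LB$ and go to Step 1.

**Proposition 2.** If the algorithm stops, then $v^*=\nu$. Moreover, every selected node has $LB\le\nu$.

**Proof.** Fix an optimal solution $u$. No tightening removes $u$ from a node. For T1, this follows from Proposition 1(b) and $F(u)\le v^*$, and for T3, from (1c). In T2, either (1b) forces some $q_{im}>0$ or (2b) forces some $r_{jn}>0$, so (2c) and (4) show that $u$ obeys the fixing.

Partitioning passes $u$ to at least one child. A node containing $u$ has $LB\le\nu$ by Proposition 1(b), so it is fathomed only if $v^*=\nu$. Thus, at Step 4, either $v^*=\nu$ or some active node has $LB\le\nu$. Both claims follow, since the bound of a selected node is below $v^*$ and is least among the active nodes. $\square$

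**Proposition 3 (Main Convergence Result).** Either Algorithm A stops with an optimal incumbent, or it runs for infinitely many stages. In the latter case, along any infinite branch, every accumulation point of the $(p,l,q,r,\phi)$-parts of the relaxation solutions is optimal for Problem DTO.

**Proof.** Proposition 2 settles the finite case. Consider an infinite branch, with boxes $\Omega^1\supseteq\Omega^2\supseteq\cdots$ and relaxation solutions having $u$-parts $u^t$. Each of its nodes was selected, so its bound satisfies $LB_t\le\nu$.

Let $\sigma_t$ be the sum of the side lengths of $\Omega^t$. This sequence is nonnegative and nonincreasing, so $\sigma_t-\sigma_{t+1}\to0$. The difference is at least 1 if $\phi^t$ is fractional, and otherwise at least half the longest $p$- or $l$-side. Hence $\phi^t$ is binary for large $t$, and the lengths of all $p$- and $l$-sides tend to zero.

For such $t$, Constraint (3d) gives the first inequality below. Constraint (3e), Proposition 1(a), and $\underline\theta_j\ge R_j^-(\Omega^t)$ give the second:

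$$\lambda(\underline p_i^{\,t})\le g_i(q^t)\le\lambda(\overline p_i^{\,t}),\qquad\quad\sum_d c_d\phi_d^t+\sum_{j\in\tau}R_j^-(\Omega^t)\,\Pi_j(\phi^t)\le LB_t\le\nu.\tag{5}$$

Now let $u^t\to u$ along a subsequence. Both endpoints of each $p$- or $l$-side then tend to the corresponding coordinate of $u$. In the limit, (5) therefore reads

$$\lambda(p_i)=g_i(q),\qquad F(u)\le\nu.$$

The closed conditions (1c) and (1d) hold at $u^t$ for large $t$, and hence at $u$. So $u$ is feasible with $F(u)\le\nu$, that is, optimal. $\square$

**Remark 1.** Constraints (3f) and (3g) entered only through their validity in Proposition 1(b). Algorithm A therefore still converges if all chords and tangents are dropped. $\square$

The inequalities (5) also give a rate. Let $\kappa\equiv|I_e|+|\tau|$, and let $W(\Omega)$ be the total length of the $p$- and $l$-sides of $\Omega$.

**Corollary 1.** Suppose that Algorithm A selects a node that has $t$ ancestors and a relaxation solution with $\phi$ binary. Form $\hat u$ from that solution by replacing each $p_i$ with $\lambda^{-1}(g_i(q))$. Then $\hat u$ is feasible, $LB\le\nu\le F(\hat u)$, and

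$$F(\hat u)-LB\le|\tau|\,\max\{1,\max_jb_{j0}\}\;W(\Omega^0)\Big(1-\frac1{2\kappa}\Big)^{t-D}.$$

**Proof.** The derivation of (5) applies to this node. Its first part puts the new $p$ in the node's box $\Omega$, so $\hat u$ is feasible. Its second part gives $F(\hat u)-LB\le\sum_j[R_j^+(\Omega)-R_j^-(\Omega)]$. Changing one factor at a time bounds the $j$th term by $\max\{1,b_{j0}\}W(\Omega)$. At most $D$ ancestors were split on a binary variable, and every other split multiplies $W$ by at most $1-1/(2\kappa)$. $\square$

### 3.2 Algorithm B

Call $|f-\ln\gamma|$ the *discrepancy* of a pair in (3g). Algorithm B keeps the $\theta$-intervals nested and changes the branching rule when $\phi$ is binary. It takes a pair of largest discrepancy and splits the interval of the corresponding $p_i$, $l_j$, or $\theta_j$ at its value in the relaxation solution. The next result is Proposition 13 of SDG.

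**Proposition 4.** The conclusion of Proposition 3 also holds for Algorithm B.

**Proof.** Proposition 2 holds with the same proof. Along an infinite branch, add the lengths of the $\theta$-intervals to $\sigma_t$. As before, $\sigma_t-\sigma_{t+1}\to0$ and $\phi^t$ is eventually binary.

Let $\mu>0$ be a lower bound for every $\gamma$ in (3g) over the initial ranges. Let $e$ be either endpoint of the current range of $\gamma$. Both $f$ and $\ln\gamma$ lie between the chord and the tangent at $e$. These two lines meet at $e$ and have slopes in $(0,1/\mu]$, so

$$|f-\ln\gamma|\le|\gamma-e|/\mu.\tag{6}$$

This also holds trivially for a one-point range. Splitting at $\gamma$ shortens the interval by at least the distance to the nearer endpoint. For large $t$, the largest discrepancy is thus at most $(\sigma_t-\sigma_{t+1})/\mu$, which tends to zero.

Let $u^t\to u$ along a subsequence. Since the discrepancies vanish, the equation in (3d) gives (1b), and the equation in (3f) gives $\theta_j^t\to R_j(p,l)$. For binary $\phi^t$, Constraints (3e) and (3f) imply $\psi_j^t\ge\theta_j^t\,\Pi_j(\phi^t)$, so $LB_t\le\nu$ yields $F(u)\le\nu$. Conditions (1c) and (1d) pass to the limit as before. $\square$

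**Remark 2.** SDG also describe an Algorithm C and omit its convergence proof. Its rule takes the longest interval among the $p_i$ and $l_j$ whose discrepancy exceeds a threshold, which is lowered until there is a candidate. It splits this interval at the geometric mean. The rule ignores $z_j-\ln\theta_j$ and has no candidate when this is the only discrepancy, so we make no claim for it in that form.

If the $\theta_j$ are admitted as candidates, with nested intervals, then the proof of Proposition 4 applies. Indeed, a variable of largest discrepancy is then a candidate, so by (6) that discrepancy is at most $(b-a)/\mu$, where $[a,b]$ is the chosen interval. The split removes at least $\frac12\sqrt{a/b}\,(b-a)$, and $a/b$ is bounded away from zero. $\square$

## 4 Summary and Conclusions

We have proved the main convergence result of SDG for both of their linearizations, for any placement of the tangents, and with or without their bound-tightening operations. Once selected nodes are known to have bounds at most $\nu$, the proof has two steps: the total side length converges, so the boxes shrink, and the two inequalities (5) then force both feasibility and optimality in the limit. The same inequalities bound the gap in terms of depth, and the side-length argument also handles Algorithm B. Convergence of Algorithm C with its branching candidates restricted to $p$ and $l$ is not established here.

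## References

Barros-González, A., J. González-Díaz, B. González-Rodríguez, I. Rodríguez Acevedo. 2026. A note on the convergence guarantees of RLT-based algorithms for polynomial optimization. arXiv:2606.21483.

Csendes, T., D. Ratz. 1997. Subdivision direction selection in interval methods for global optimization. *SIAM Journal on Numerical Analysis* **34**(3) 922–938.

Dym, N. 2020. Quasi branch and bound for smooth global optimization. arXiv:2005.13728.

Falk, J. E., R. M. Soland. 1969. An algorithm for separable nonconvex programming problems. *Management Science* **15**(9) 550–569.

Horst, R., H. Tuy. 1996. *Global Optimization: Deterministic Approaches*, 3rd ed. Springer, Berlin.

Kannan, R., P. I. Barton. 2018. Convergence-order analysis of branch-and-bound algorithms for constrained problems. *Journal of Global Optimization* **71**(4) 753–813.

Moore, R. E. 1966. *Interval Analysis*. Prentice-Hall, Englewood Cliffs, NJ.

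Ryoo, H. S., N. V. Sahinidis. 1996. A branch-and-reduce approach to global optimization. *Journal of Global Optimization* **8**(2) 107–138.

Sherali, H. D., E. Dalkiran, T. S. Glickman. 2008. Selecting optimal alternatives and risk reduction strategies in decision trees. Technical Report TR-2008-21, Institute for Integrating Statistics in Decision Sciences, The George Washington University.

Sherali, H. D., E. Dalkiran, T. S. Glickman. 2011. Selecting optimal alternatives and risk reduction strategies in decision trees. *Operations Research* **59**(3) 631–647.

Sherali, H. D., J. Desai, T. S. Glickman. 2008. Optimal allocation of risk-reduction resources in event trees. *Management Science* **54**(7) 1313–1321.

Sherali, H. D., C. H. Tuncbilek. 1992. A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. *Journal of Global Optimization* **2**(1) 101–112.

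Sherali, H. D., H. Wang. 2001. Global optimization of nonconvex factorable programming problems. *Mathematical Programming* **89** 459–478.

Skelboe, S. 1974. Computation of rational interval functions. *BIT* **14** 87–95.
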